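# Sharp stability of the characterization of quasiconvex functions by pseudoconvex sublevel sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function on a convex set is quasiconvex exactly when its sublevel sets are pseudoconvex. We determine what remains of this theorem when the condition fails for a fraction $p$ of the pairs of points of a convex body in $\mathbf R^n$, $n\ge2$. Suppose that the pseudotangent cones to the sublevel sets of a Borel function differ from $\mathbf R^n$ almost everywhere. Then its distance to the quasiconvex functions, measured by the relative volume of symmetric differences of sublevel sets, is at most $Cn\,p^{2/(n+3)}$. The exponent and the order $n$ of the constant are both optimal. With a constant depending on $n$, the same exponent is valid and optimal for the midpoint condition on Borel sets of finite measure and on Borel functions, and for the integrated Arrow–Enthoven condition on Lipschitz functions. As an application we find, for fixed $n$ and on the ball, the order of the number of random first-order observations needed to test quasiconvexity of a function with nonzero gradient almost everywhere.

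*Keywords:* Generalized convex functions; Pseudotangent cone; Stability; Midpoint convexity; Floating body

## 1. Introduction

Quasiconvexity is a standard hypothesis in sufficient conditions for a global minimum. Arrow and Enthoven [1] showed that a differentiable function on an open convex set is quasiconvex if and only if $f(y)\le f(x)$ implies $\langle\nabla f(x),y-x\rangle\le0$. Ivanov [10, Theorem 2] removed the differentiability. He proved that a continuous function on a convex set is quasiconvex if and only if

$$f(y)\le f(x)\quad\text{implies}\quad y-x\in PT(L(x),x),\tag{1}$$

where $PT(L(x),x)$ is the pseudotangent cone at $x$ to the sublevel set through $x$. These criteria involve every pair of points, whereas sampling can only show that they hold for most pairs. We ask how close to quasiconvex the function must then be.

We answer this question for the uniform measure on a convex body in $\mathbf R^n$, $n\ge2$. If the cones in (1) differ from $\mathbf R^n$ almost everywhere and (1) fails with probability $p$, the distance is at most $Cn\,p^{2/(n+3)}$. This is optimal up to the absolute constant $C$.

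Our second result uses no cones and is harder. Let $A$ be a Borel set of measure one, and let the midpoint of two random points of $A$ fall outside $A$ with probability $\delta$. Then the distance in measure from $A$ to the convex sets is at most $C_n\delta^{2/(n+3)}$, and the exponent is again optimal. We deduce estimates for functions which need no assumption on the cones.

The closest earlier results concern sumsets. Figalli and Jerison [8] proved that $A$ is close to its convex hull when $(A+A)/2$ is barely larger than $A$, and van Hintum, Spink and Tiba [9] obtained the sharp linear rate. Their hypothesis allows no exceptional pairs. Exceptional pairs were treated for sets of integers, with a square root loss, by Shao and Xu [18], and qualitatively in abelian groups by Shao [17]. Christ's stability theorem for the Riesz–Sobolev inequality [6] concerns strictly admissible triples of sets, and so excludes the triple $(A,A,2A)$ which arises here.

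The probability that two random points of a set see each other was compared with the size of its largest convex subset by Balko et al. [2]. Rademacher and Vempala [13] showed that this probability can be exponentially close to one for sets far from convex. Berman, Murzabulatov and Raskhodnikova [4] studied tests of convexity from random samples in the plane, and Chen et al. [5] proved lower bounds in Gaussian space. To our knowledge, the optimal exponent was not known for any of the conditions considered here when $n\ge2$.

Several of our tools are classical. We use floating bodies [3,16], which are the level sets of Tukey's depth [20], and their relation to polytopal approximation [15]. We also use Macbeath regions [3,7] and the function which defines Werner's illumination bodies [21]. For standard facts on convex bodies we refer to [14].

We now fix the notation. Throughout, $n\ge2$. We write $|\cdot|$ for Lebesgue measure, $B$ for the closed Euclidean unit ball, and $t_+:=\max(t,0)$. The letter $C$ denotes absolute constants, and $C_n,c_n$ denote positive constants depending only on $n$. Their values may change from line to line.

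Let $S\subset\mathbf R^n$ be a convex body and $\mu$ the uniform probability measure on $S$. For a Borel function $f:S\to\mathbf R$ put
$$L_t:=\{y\in S\mid f(y)\le t\},\qquad L(x):=L_{f(x)}.$$
The contingent cone $T(A,x)$ consists of the limits of sequences $u_k$ such that $x+t_ku_k\in A$ for some $t_k\downarrow0$. The pseudotangent cone $PT(A,x)$ is its closed convex hull. If $f$ is differentiable at $x\in\operatorname{int}S$ and $\nabla f(x)\ne0$, then
$$PT(L(x),x)=\{u\mid\langle\nabla f(x),u\rangle\le0\}.\tag{2}$$
A pair $(x,y)\in S^2$ is called *violating* if (1) fails for it.

A function $g:S\to[-\infty,+\infty]$ is quasiconvex if its sublevel sets are convex. We measure the distance from $f$ to such functions by
$$d(f):=\inf_{g\text{ quasiconvex}}\ \sup_{t\in\mathbf R}\ \mu\bigl(L_t\,\triangle\,\{g\le t\}\bigr).$$
If $0\le f\le1$, integration in $t$ shows that $d(f)$ bounds the distance in $L^1(\mu)$. These notions are affinely invariant, so in proofs we may assume that $|S|=1$.

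For a Borel set $A$ of finite measure and $\varepsilon>0$, the depth and the floating body are
$$\operatorname{dep}_A(z):=\min_{\|u\|=1}\bigl|\{y\in A\mid\langle u,y-z\rangle\ge0\}\bigr|,\qquad F_\varepsilon(A):=\{z\mid \operatorname{dep}_A(z)\ge\varepsilon\}.$$
The depth is continuous. The set $F_\varepsilon(A)$ is compact and convex, increases with $A$, and lies in every closed convex set containing $A$. Finally, put
$$\delta(A):=\bigl|\{(x,y)\in A^2\mid (x+y)/2\notin A\}\bigr|.$$

Section 2 treats condition (1), and Section 3 the midpoint condition for sets. Section 4 applies the latter to functions. Section 5 deals with random samples.

## 2. Stability of the characterization by pseudotangent cones

We use the following theorem of Naszódi, Nazarov and Ryabogin [12]. There is an absolute constant $C_0\ge1$ such that, for every convex body $K\subset\mathbf R^n$ with centroid $0$ and every $h\in(0,1/2)$, some polytope with at most $C_0^nh^{-(n-1)/2}$ vertices lies between $(1-h)K$ and $K$.

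Apply this to the polar of a convex body $F$ about its Santaló point. We obtain a polytope $P$ with at most $C_0^nh^{-(n-1)/2}$ facets such that
$$F\subset P,\qquad |P|\le(1-h)^{-n}|F|.\tag{3}$$

For convex $A$, the exponent in the next lemma is classical [3,16].

**Lemma 1.** *Let $A$ be a Borel set with $|A|\le v$ and $|F_\varepsilon(A)|\le v$. Then*
$$|A\setminus F_\varepsilon(A)|\le Cn\,v^{\frac{n-1}{n+1}}\,\varepsilon^{\frac2{n+1}}.$$

**Proof.** After a dilation, $v=1$. Put $F:=F_\varepsilon(A)$ and $h:=C_0^2\varepsilon^{2/(n+1)}$. We prove that $|A\setminus F|\le4nh$. We may assume that $h<1/(2n)$.

If $F$ has empty interior, then $\operatorname{dep}_A\le\varepsilon$ everywhere. By the centerpoint theorem some point has depth at least $|A|/(n+1)$. Hence $|A|\le(n+1)\varepsilon\le4nh$.

Now let $F$ be a convex body. For each unit vector $u$, let $q(u)$ be the largest number with $|A\cap\{\langle u,\cdot\rangle>q(u)\}|=\varepsilon$. Then $F$ is the intersection of the half-spaces $\{\langle u,\cdot\rangle\le q(u)\}$. By Helly's theorem, a compact convex set disjoint from $F$ is covered by the complements of $n+1$ of them. Therefore $|A\cap H|\le(n+1)\varepsilon$ for every open half-space $H$ disjoint from $F$.

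With $P$ as in (3), we obtain
$$|A\setminus F|\le|A\setminus P|+|P\setminus F|\le(n+1)\varepsilon\,C_0^nh^{-\frac{n-1}2}+(1-h)^{-n}-1\le(n+1)h+2nh.\qquad\square$$

**Lemma 2.** *Let $G_t\subset S$, $t\in\mathbf R$, be convex sets which increase with $t$. Then $g(x):=\inf\{t\mid x\in G_t\}$ is quasiconvex, and*
$$|L_t\,\triangle\,\{g\le t\}|=\lim_{s\downarrow t}|L_s\,\triangle\, G_s|\quad\text{for all }t.$$

**Proof.** We have $\{g\le t\}=\bigcap_{s>t}G_s$ and $L_t=\bigcap_{s>t}L_s$. The claim follows by dominated convergence. $\square$

**Theorem 1** (Stability of condition (1))**.** *Let $f:S\to\mathbf R$ be a Borel function. Let $Z\subset S$ be a Borel set such that $PT(L(x),x)\ne\mathbf R^n$ for all $x\in S\setminus Z$. Denote by $p$ the outer $\mu\times\mu$-measure of the set of violating pairs in $(S\setminus Z)^2$. Then*
$$d(f)\le\mu(Z)+Cn\,p^{\frac2{n+3}}.$$

**Proof.** Let $|S|=1$ and $\varepsilon>0$. Put
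$$E:=\{x\in S\setminus Z\mid \operatorname{dep}_{L(x)\setminus Z}(x)\ge\varepsilon\}.$$
This is a Borel set, because $\operatorname{dep}_{L_t\setminus Z}(z)$ is monotone in $t$ and continuous in $z$.

Let $x\in E$. The closed convex cone $PT(L(x),x)$ lies in a half-space $\{\langle u,\cdot\rangle\le0\}$ with $u\ne0$. Every $y\in L(x)\setminus Z$ with $\langle u,y-x\rangle>0$ gives a violating pair $(x,y)$, and these points $y$ have measure at least $\varepsilon$. Hence $|E|\le p/\varepsilon$.

The sets $G_t:=F_\varepsilon(L_t\setminus Z)\subset S$ are convex and increase with $t$. If $x\in G_t\setminus L_t$, then $L_t\subset L(x)$, so $x\in E\cup Z$. Together with Lemma 1 this gives
$$|L_t\,\triangle\,G_t|\le|Z|+p/\varepsilon+Cn\,\varepsilon^{\frac2{n+1}}\quad\text{for all }t.$$
Apply Lemma 2 and take $\varepsilon=p^{(n+1)/(n+3)}$. If $p=0$, let $\varepsilon\to0$ instead. $\square$

Neither the exponent nor the factor $n$ can be improved, even for smooth functions.

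**Example 1.** Let $S=B$, $0<h\le1/(2n)$, $r_1=1-2h/3$ and $r_2=1-h/3$. Choose $\varphi\in C^\infty[0,1]$ such that

- $\varphi(r)=r^2$ on $[0,1-h]$ and $\varphi>(1-h)^2$ on $(1-h,1]$;
- $\{\varphi\le1\}=[0,r_1]\cup[r_2,1]$;
- $\varphi'<0$ on a short open interval $I\ni r_2$, and $\varphi'>0$ on $(0,1]\setminus\operatorname{cl}I$.

Put $f(x):=\varphi(\|x\|)$. By (2), we may take $Z$ to be a null set.

No violating pair $(x,y)$ has $\|x\|\le1-h$. The shell $\{\|x\|>1-h\}$ has $\mu$-measure at most $nh$. For almost every $x$ in it with $\|x\|\notin I$, the violating points $y$ lie in a cap of height $h$. Such a cap has $\mu$-measure at most $nh(2h)^{(n-1)/2}$. If $I$ is short enough, it follows that
$$p\le2n^2h^2(2h)^{\frac{n-1}2}\le(4h)^{\frac{n+3}2}.$$

Each of the shells $\{r_1<\|x\|<r_2\}$ and $\{r_2\le\|x\|\le1\}$ has $\mu$-measure at least $nh/6$. Let $K$ be convex. If $0\notin K$, then $K$ misses at least half of $L_1$, and $\mu(L_1)\ge1/2$. If $0\in K$, let $\theta$ be the fraction of the sphere of radius $r_2$ which lies in $K$. Then $K$ contains at least the fraction $\theta$ of the first shell and misses at least the fraction $1-\theta$ of the second. In both cases $\mu(L_1\triangle K)\ge nh/6$. Thus
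$$d(f)\ge\frac{nh}6\ge\frac n{24}\,p^{\frac2{n+3}}.$$

The assumption on the cones cannot be dropped.

**Example 2.** Let $S=[-1,1]^n$ and $f(x)=c(1-|x_1|)$, where $c$ is the Cantor function. Then $f$ is locally constant almost everywhere, so the violating pairs form a null set. However $L_{1/2}=\{|x_1|\ge1/3\}$, and $d(f)>0$.

## 3. Stability of midpoint convexity for sets

A point of large depth in $A$ need not be the midpoint of any two points of $A$, so the proof of Theorem 1 does not apply. Instead we choose a convex body $K$ which fits $A$ best. We compare it with the bodies obtained by removing a cap or adding a point, and show that the remaining discrepancy produces midpoints outside $A$.

For a convex body $K$, a point $z\in\operatorname{int}K$ and a point $x\in\mathbf R^n$, put
$$M_z:=(K-z)\cap(z-K),\qquad W_x:=\operatorname{conv}(K\cup\{x\})\setminus K,\qquad V(x):=|W_x|.$$
Thus $z+M_z$ is the Macbeath region of $z$. The next lemma contains versions of standard facts [3,7]. Put $\Lambda:=(4n^{3/2})^n$.

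**Lemma 3.** (i) *For each $z\in\operatorname{int}K$ there is a closed half-space $H\supset z+M_z$ with $|K\cap H|\le\Lambda|M_z|$.*

(ii) *For each $y'\in\mathbf R^n$,*
$$\int_{\{y\in\operatorname{int}K\,\mid\, y'\in y+\frac12M_y\}}\frac{dy}{|\frac12M_y|}\le3^n.$$

**Proof.** (i) By John's theorem we may assume that $z=0$ and $B\subset M_z\subset\sqrt nB$. The polar body $K^\circ$ contains $0$, and
$$\operatorname{conv}(K^\circ\cup-K^\circ)=M_z^\circ\supset n^{-1/2}B.$$
So every width of $K^\circ$ is at least $n^{-1/2}$. By John's theorem again, $K^\circ$ contains a ball $\xi+rB$ with $r=1/(2n^{3/2})$. This means that $\langle\xi,y\rangle+r\|y\|\le1$ on $K$. The half-space $H:=\{\langle\xi,\cdot\rangle\ge-1\}$ contains $-K\supset M_z$, and $K\cap H\subset(2/r)B\subset(2/r)M_z$.

(ii) Let $y'\in y+\frac12M_y$. Then $y'+\frac12M_y\subset K$, so $\frac12M_y\subset M_{y'}$ and $y\in y'+M_{y'}$. Further, $y=\frac23y'+\frac13(3y-2y')$ and $3y-2y'\in K$, so $\frac23M_{y'}\subset M_y$. Hence the domain of integration has measure at most $|M_{y'}|$, and the integrand is at most $3^n/|M_{y'}|$. $\square$

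The following lemma shows that boundedly many homothetic copies of $K$ fill most of $W_x$, however close $x$ is to $K$.

**Lemma 4.** *Let $x\notin K$, $0\le a\le V(x)/|K|$ and $0=s_0<s_1<\dots<s_k<1$. Put $\Delta_i:=s_i-s_{i-1}$ and $K_i:=s_ix+(1-s_i)K$. Then*
$$\Bigl|\bigcup_{i=1}^kK_i\setminus K\Bigr|\ge a|K|\sum_{i=1}^kn\Delta_i\,(1-s_i-a\Delta_i)_+^{n-1}.$$

**Proof.** Let $x=0$, and put $\psi(r):=|K\cap rK|$ for $0<r\le1$. If the ray in the unit direction $\theta$ meets $\operatorname{int}K$, let it meet $K$ at the distances $[\alpha(\theta),\beta(\theta)]$. Integrating over these directions,
$$\psi(r)=\frac1n\int(r^n\beta^n-\alpha^n)_+\,d\theta.$$
So the left derivative of $\psi$ at $1$ equals $\int\beta^n\,d\theta=n(|K|+V(x))$.

By the Brunn–Minkowski inequality, $\psi^{1/n}$ is concave on the interval where it is positive. There it lies below its tangent at $1$. Hence
$$\psi(r)\le|K|\,\bigl(r-a(1-r)\bigr)_+^n.$$
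With $r_i:=1-s_i$, homogeneity gives
$$|K_i\setminus K_{i-1}|\ge|K|\bigl(r_i^n-(r_i-a\Delta_i)_+^n\bigr)\ge a|K|\,n\Delta_i(r_i-a\Delta_i)_+^{n-1}.$$
For every point $y$, the set $\{r>0\mid y\in rK\}$ is an interval. Therefore the sets $K_i\setminus K_{i-1}$ are disjoint from each other and from $K_0=K$. Summation completes the proof. $\square$

**Lemma 5.** *Let $s\in[0,1]$ be a dyadic rational, and put $\delta_s(A):=|\{(x,y)\in A^2\mid sx+(1-s)y\notin A\}|$. Then $\delta_s(A)\le C(n,s)\,\delta(A)$.*

**Proof.** We have $\delta_0=\delta_1=0$. Any other dyadic $s$ is the mean of two dyadic numbers $a<b$ in $[0,1]$ with smaller denominators. The map $(x,y)\mapsto(ax+(1-a)y,\ bx+(1-b)y)$ multiplies measure by $(b-a)^n$. Hence $\delta_s\le\delta_a+\delta_b+(b-a)^{-n}\delta$, and induction applies. $\square$

We next need a qualitative statement. We use the following consequence of the theorem of Figalli and Jerison [8]. For nonempty bounded open sets $D\subset\mathbf R^n$, the ratio $|\operatorname{conv}D|/|D|$ tends to $1$, uniformly in $D$, as $|\frac12(D+D)|/|D|$ tends to $1$. The first step below is the path argument from the proof of the Balog–Szemerédi–Gowers theorem [19].

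**Lemma 6.** *For each $\eta>0$ there is $\delta_*=\delta_*(n,\eta)>0$ with the following property. If $|A|=1$ and $\delta(A)\le\delta_*$, then $|A\triangle K|\le\eta$ for some convex body $K$.*

**Proof.** Let $\delta(A)\le\delta$, where $\delta>0$ is small. All limits below are taken as $\delta\to0$ and are uniform in $A$.

1⁰) By Markov's inequality there is a compact set $A'\subset A$ with $|A'|\ge1-5\delta$ such that
$$|\{y\in A\mid(a+y)/2\notin A\}|\le1/4\quad\text{for all }a\in A'.$$
Let $a,b\in A'$. The pairs $(y,w)\in A^2$ for which all three of the points $\frac{a+y}2,\frac{w+b}2,\frac{y+w}2$ lie in $A$ have measure at least $9/16-\delta\ge1/2$. Since $\frac{a+b}2=\frac{a+y}2+\frac{w+b}2-\frac{y+w}2$, we get
$$1_A*1_A*1_{-A}\Bigl(\frac{a+b}2\Bigr)\ge\frac1{2\cdot4^n}.$$
This convolution has integral one. Hence $|A'+A'|\le C_n$.

2⁰) Put $u:=1_{A'}*1_{A'}$, $\tau:=\delta^{1/5}$ and $D:=\{a\mid u(2a)>\tau\}$. The set $D$ is open and bounded, and
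$$\int_{2D}u\ge|A'|^2-\tau|A'+A'|\to1.$$
Let $B_1$ and $D^*$ be the centered balls of volumes $1$ and $|D|$. By the Riesz rearrangement inequality [11, Theorem 3.7],
$$\int_{2D}u\le\int_{2D^*}1_{B_1}*1_{B_1}.$$
The last integrand has total integral one and is positive on $\operatorname{int}2B_1$. Therefore $|D|\ge1-o(1)$.

3⁰) For $a\in D$, the set $A_a:=A'\cap(2a-A')$ is symmetric about $a$ and has measure greater than $\tau$. Let $a,b\in D$ and $v:=1_{A_a}*1_{A_b}$. Then $v\le u$, and $v$ is symmetric about $a+b$. By the Cauchy–Schwarz inequality,
$$u*u(2a+2b)\ge v*v(2a+2b)=\int v^2\ge\frac{\tau^4}{|A'+A'|}\ge c_n\tau^4.$$
So the mean of four independent uniform points of $A$ has density at least $c_n\tau^4$ on $\frac12(D+D)$.

The midpoint of two such points has density at most $2^n$. Hence the mean of four lies outside $A$ with probability at most $(2+4^n)\delta$. It follows that
$$\bigl|\tfrac12(D+D)\setminus A\bigr|\le C_n\delta\tau^{-4}\to0.$$
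Since $D\subset\frac12(D+D)$, step 2⁰ gives $|D\triangle A|\to0$ and $|\frac12(D+D)|/|D|\to1$. We may thus take $K=\operatorname{cl}\operatorname{conv}D$. $\square$

**Theorem 2** (Linear stability with weights)**.** *Let $A$ be a Borel set with $|A|=1$ and $\delta(A)\le c_n$. Then there is a convex body $K$ with $3/4\le|K|\le5/4$ such that*
$$\int_{\operatorname{int}K\setminus A}|M_z|\,dz+\int_{A\setminus K}\min(V(x),1)\,dx\le C_n\,\delta(A).\tag{4}$$

**Proof.** Put $\delta:=\delta(A)$ and $\lambda:=1/(4^{n+1}\Lambda)$.

1⁰) We choose $K$ to maximize
$$\Psi(K):=\lambda|K\cap A|-|K\setminus A|$$
over the compact convex sets. By Lemma 6 with $\eta=\lambda/4$, some such set has $\Psi\ge3\lambda/4$.

Every set with this property satisfies $|K\cap A|\ge3/4$ and $|K|\le5/4$. Fix a ball containing three quarters of $A$. Then $K$ meets it in measure at least $1/2$, so their intersection contains a ball of a fixed radius. Because $|K|\le5/4$, all these sets $K$ lie in one bounded set. The Blaschke selection theorem now gives a maximizer $K$, and $3/4\le|K|\le5/4$.

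Removing a cap $K\cap H$ does not increase $\Psi$. Hence $|(K\cap H)\setminus A|\le\lambda|K\cap H|$. By Lemma 3(i),
$$|(y+M_y)\setminus A|\le4^{-n-1}|M_y|\quad\text{for all }y\in\operatorname{int}K.\tag{5}$$
Adding $W_x$ does not increase $\Psi$ either. Hence $|W_x\setminus A|\ge\lambda|W_x\cap A|$, and so
$$|W_x\setminus A|\ge\lambda V(x)/2\quad\text{for all }x.\tag{6}$$

2⁰) We estimate the first integral in (4). By (5), $|\{w\mid z\pm w\in A\}|\ge|M_z|/2$ for $z\in\operatorname{int}K$. Therefore
$$\delta=2^n\int_{\mathbf R^n\setminus A}|\{w\mid z\pm w\in A\}|\,dz\ge\int_{\operatorname{int}K\setminus A}|M_z|\,dz.$$

3⁰) Call $s\in(0,1)$ *admissible* if $s=\tau\rho$, where $\tau,\rho\in(0,1)$ are dyadic and
$$\kappa:=\frac{\tau(1-\rho)}{1-\tau}\in\Bigl[\frac12,1\Bigr].$$
The admissible numbers are dense in $(0,1)$. Indeed, for any $s$ the numbers $\tau=(4s+3)/7$ and $\rho=s/\tau$ give $\kappa=3/4$, and they can be approximated by dyadic numbers.

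We prove that every admissible $s$ satisfies
$$\bigl|\{(x,y)\in A\times K\mid sx+(1-s)y\notin A\}\bigr|\le C(n,s)\,\delta.\tag{7}$$
Note that $y$ is not required to lie in $A$.

Give the pairs $(x,y)\in A\times\operatorname{int}K$ Lebesgue measure, and choose $w$ uniformly in $\frac12M_y$. Let $m$ be the resulting measure on the triples $(x,y,w)$. Put
$$y_1:=y+w,\qquad y_2:=y-\kappa w,\qquad z':=\rho x+(1-\rho)y_1,\qquad z:=\tau z'+(1-\tau)y_2.$$
Then $z=sx+(1-s)y$. By (5), for each fixed $y$ the probability that $y_1\notin A$ or $y_2\notin A$ is at most $(2^n+4^n)4^{-n-1}\le1/2$. So the left side of (7) is at most
$$2m\{x,y_1\in A,\ z'\notin A\}+2m\{z',y_2\in A,\ z\notin A\}.$$

By Lemma 3(ii), the image of $m$ under $(x,y_1)$ has density at most $3^n$. For fixed $y$, the affine map $(x,w)\mapsto(z',y_2)$ multiplies measure by $(\rho\kappa)^n$, and $y_2\in y+\frac12M_y$. By Lemma 3(ii) again, the image of $m$ under $(z',y_2)$ has density at most $3^n(\rho\kappa)^{-n}$. Hence the last display is at most
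$$2\cdot3^n\bigl(\delta_\rho(A)+(\rho\kappa)^{-n}\delta_\tau(A)\bigr).$$
Lemma 5 gives (7).

4⁰) We estimate the second integral in (4). Put $s_0:=0$ and fix admissible numbers $s_1<\dots<s_k$, depending only on $n$, such that
$$\sum_{i=1}^kn\Delta_i(1-s_i-6\Delta_i)_+^{n-1}\ge1-\frac\lambda4.$$
This is possible because the sum tends to $\int_0^1n(1-s)^{n-1}ds=1$ as the partition of $[0,1]$ becomes finer.

For $x\notin K$ put
$$U_x:=\bigcup_{i=1}^k\bigl(s_ix+(1-s_i)K\bigr)\setminus K\subset W_x.$$
Apply Lemma 4 with $a=\min(V(x),4)/|K|\le6$. We obtain
$$|U_x|\ge(1-\lambda/4)\min(V(x),4).$$
If $V(x)\le4$, this and (6) give $|U_x\setminus A|\ge\lambda V(x)/4$. If $V(x)>4$, then $|U_x\setminus A|\ge3-|A|=2$. Consequently, by (7),
$$\frac\lambda4\int_{A\setminus K}\min(V(x),1)\,dx\le\sum_{i=1}^k\int_A\bigl|(s_ix+(1-s_i)K)\setminus A\bigr|\,dx\le C_n\delta.\qquad\square$$

To treat all sublevel sets of a function at once, we need a convex approximation which increases with $A$. We therefore return to floating bodies.

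**Theorem 3** (Stability of midpoint convexity)**.** *Let $A\subset\mathbf R^n$ be a Borel set of finite measure.*

(i) *If $\varepsilon>0$ and $\delta(A)\le c_n\varepsilon|A|$, then $|F_\varepsilon(A)|\le C_n|A|$ and*
$$|A\,\triangle\,F_\varepsilon(A)|\le C_n\Bigl(|A|^{\frac{n-1}{n+1}}\varepsilon^{\frac2{n+1}}+\frac{\delta(A)}\varepsilon\Bigr).$$

(ii) *If $|A|>0$, then*
$$\inf_{K\text{ convex}}\frac{|A\,\triangle\,K|}{|A|}\le C_n\Bigl(\frac{\delta(A)}{|A|^2}\Bigr)^{\frac2{n+3}}.$$

**Proof.** Write $\delta:=\delta(A)$ and $F:=F_\varepsilon(A)$. If $\varepsilon>|A|$, then $F=\emptyset$ and (i) is clear. After a dilation we may therefore assume that $|A|=1$ and $\varepsilon\le1$. Let $K$ be given by Theorem 2. After a volume-preserving affine map, $c_nB\subset K\subset C_nB$.

1⁰) If $|M_z|<\varepsilon$, then $\operatorname{dep}_K(z)<\Lambda\varepsilon$ by Lemma 3(i). Lemma 1, applied to $K$, and inequality (4) give
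$$|K\setminus A|\le|K\setminus F_{\Lambda\varepsilon}(K)|+C_n\delta/\varepsilon\le C_n\bigl(\varepsilon^{\frac2{n+1}}+\delta/\varepsilon\bigr).$$

2⁰) We prove that $|F\setminus K|\le C_n\delta/\varepsilon$. Put $A_0:=\{x\in A\mid V(x)\le1\}$. By (4), $|A\setminus A_0|\le C_n\delta\le\varepsilon/2$, provided that the constant in (i) is small enough. Since $|\operatorname{conv}(K\cup\{x\})|\ge c_n\|x\|$, we have $A_0\subset C_nB$.

Almost every $z\notin K$ has the form $z=ry$, where $r>1$ and $y\in\partial K$ has a unique outer unit normal $\nu(y)$. Put $H_z:=\{x\mid\langle\nu(y),x-z\rangle\ge0\}$. For $x\in A_0$, the condition $x\in H_z$ means that
$$r\le\frac{\langle\nu(y),x\rangle}{\langle\nu(y),y\rangle},$$
and this ratio is at most $C_n$. The volume element is $dz=r^{n-1}\langle\nu(y),y\rangle\,dr\,d\mathcal H^{n-1}(y)$. Hence
$$|\{z\notin K\mid x\in H_z\}|\le C_n\int_{\partial K}\langle\nu(y),x-y\rangle_+\,d\mathcal H^{n-1}(y)=C_n\,nV(x).$$
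The equality expresses $W_x$ as the cone over the part of $\partial K$ visible from $x$.

If $z\in F\setminus K$, then $|A_0\cap H_z|\ge\varepsilon/2$. Fubini's theorem and (4) yield
$$\frac\varepsilon2|F\setminus K|\le C_n\int_{A_0}V(x)\,dx\le C_n\delta.$$

3⁰) The two steps give $|F\setminus A|\le C_n(\varepsilon^{2/(n+1)}+\delta/\varepsilon)$. In particular $|F|\le C_n$. Lemma 1 now gives $|A\setminus F|\le C_n\varepsilon^{2/(n+1)}$, which proves (i).

For (ii), let $|A|=1$ and take $\varepsilon=\delta^{(n+1)/(n+3)}$, or let $\varepsilon\to0$ if $\delta=0$. If the hypothesis of (i) fails, then $\delta^{2/(n+3)}>c_n$, and $K=\emptyset$ suffices. $\square$

**Remark 1.** The exponent in (ii) is optimal. Take $A=L_1$ from Example 1. A midpoint $z$ which falls outside $A$ satisfies $\|z\|>1-h$, and then both endpoints lie in a cap of height $2h$ determined by $z$. Hence $\delta(A)\le C_nh^{(n+3)/2}$, whereas the distance from $A$ to the convex sets is at least $c_nh$.

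**Remark 2.** Let $b(A)$ be the probability that the segment between two random points of $A$ lies in $A$, as in [2]. Whenever it is defined, $\delta(A)/|A|^2\le1-b(A)$. So (ii) also bounds the relative distance to convexity by $C_n(1-b(A))^{2/(n+3)}$.

## 4. Stability for functions without assumptions on the cones

**Theorem 4** (Stability of the midpoint and Arrow–Enthoven conditions)**.** *Let $f:S\to\mathbf R$.*

(i) *Let $f$ be Borel, and let $\sigma$ be the $\mu\times\mu$-measure of the pairs with $f(\frac{x+y}2)>\max(f(x),f(y))$. Then*
$$d(f)\le C_n\sigma^{\frac2{n+3}}.$$

(ii) *Let $f$ be Lipschitz, and put*
$$E(f):=\iint_{\{f(y)\le f(x)\}}\langle\nabla f(x),y-x\rangle_+\,d\mu(x)\,d\mu(y).$$
*Then*
$$\inf_{g\text{ quasiconvex}}\|f-g\|_{L^1(\mu)}\le C_n(\max f-\min f)^{\frac{n+1}{n+3}}E(f)^{\frac2{n+3}}.$$

**Proof.** Let $|S|=1$ and $\varepsilon>0$.

1⁰) Call a level $s$ *good* if $L_s$ satisfies the hypothesis of Theorem 3(i). Let $G_t$ be the union of the sets $F_\varepsilon(L_s)$ over the good levels $s\le t$. This union is nested, so $G_t$ is convex. It increases with $t$. We claim that
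$$|L_t\,\triangle\,G_t|\le C_n\bigl(\varepsilon^{\frac2{n+1}}+\delta(L_t)/\varepsilon\bigr)\quad\text{for all }t.\tag{8}$$
For good $t$ we have $G_t=F_\varepsilon(L_t)$, and Theorem 3(i) applies. For any other $t$, that theorem gives $|G_t|\le C_n|L_t|$, while $|L_t|<\delta(L_t)/(c_n\varepsilon)$. This proves (8).

Let $g$ be given by Lemma 2. Since $\delta(L_s)\to\delta(L_t)$ as $s\downarrow t$, inequality (8) also holds with $\{g\le t\}$ in place of $G_t$. We have $\delta(L_t)\le\sigma$ for all $t$. Minimizing over $\varepsilon$ proves (i).

2⁰) In (ii) we may assume that $\min f=0$ and $\max f=1$. Truncate $g$ to $[0,1]$ and integrate (8) in $t$. This gives
$$\|f-g\|_{L^1}\le C_n\bigl(\varepsilon^{\frac2{n+1}}+J/\varepsilon\bigr),$$
where
$$J:=\int_0^1\delta(L_t)\,dt=\iint\Bigl(f\bigl(\tfrac{x+y}2\bigr)-\max(f(x),f(y))\Bigr)_+dx\,dy.$$

Put $x_s:=x+s(y-x)$ and differentiate the Lipschitz function $s\mapsto\max(f(x_s),f(y))$. For almost every $(x,y)$, the integrand of $J$ is then at most
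$$\int_0^{1/2}1_{\{f(y)\le f(x_s)\}}\,\frac{\langle\nabla f(x_s),y-x_s\rangle_+}{1-s}\,ds.$$
The substitution $x\mapsto x_s$ yields
$$J\le E(f)\int_0^{1/2}(1-s)^{-n-1}ds\le2^nE(f).$$
Minimizing over $\varepsilon$ proves (ii). $\square$

The exponent in (i) is optimal, as the indicator function of $B\setminus A$ shows, with $A$ from Remark 1. The exponent in (ii) is optimal even for analytic functions with bounded second derivatives and no critical points.

**Example 3.** Let $S=[0,1]^n$, write $x=(x',x_n)$, and for small $h>0$ put
$$f(x):=x_n+\|x'\|^2+10h\cos(x_1/\sqrt h).$$
With $r:=\|y'-x'\|$, we have
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge r^2-20h-10\sqrt h\,r\ge r^2/2-70h.$$
So the integrand of $E(f)$ is at most $70h$. It vanishes unless $r^2\le140h$ and $-70h\le f(y)-f(x)\le0$. Hence $E(f)\le C_nh^{(n+3)/2}$.

Put $v(z):=\pi\sqrt h\,(e_1-2z_1e_n)$. Then
$$f(z\pm v(z))=f(z)+\pi^2h-20h\cos(z_1/\sqrt h).$$
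The points $z\in[1/4,3/4]^n$ with $\cos(z_1/\sqrt h)\ge3/4$ have measure at least $c_n$. For each of them and every quasiconvex $g$, the values of $|f-g|$ at $z$ and $z\pm v(z)$ add up to at least $5h$. The maps $z\mapsto z\pm v(z)$ preserve volume. Therefore $\|f-g\|_{L^1}\ge c_nh$.

## 5. Testing quasiconvexity from random samples

Let $\mathcal F$ be the class of Borel functions on $S$ which are differentiable, with nonzero gradient, almost everywhere. Suppose that we observe $f$ and $\nabla f$ at $N$ independent points with law $\mu$. By (2), we can recognize the violating pairs in the sample. A quasiconvex function has none. We show that checking these pairs is optimal in its dependence on the accuracy.

**Theorem 5** (The number of observations)**.** *Let $0<\eta<1$.*

(i) *If $f\in\mathcal F$, $d(f)\ge\eta$ and $N\ge(Cn/\eta)^{(n+3)/4}$, then the sample contains a violating pair with probability at least $2/3$.*

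(ii) *Let $S=B$ and $\eta\le c_n$. Suppose that a test based on these observations accepts every quasiconvex $f\in\mathcal F$ and rejects every $f\in\mathcal F$ with $d(f)\ge\eta$, each with probability at least $2/3$. Then $N\ge c_n\eta^{-(n+3)/4}$.*

**Proof.** (i) Put $k:=\lfloor N/2\rfloor$. For $C$ large, $k\ge12/\eta$. Denote $2k$ of the sample points by $X_1,\dots,X_k,Y_1,\dots,Y_k$. Let $Z_1$ be the set of those $x$ for which $\mu\{y\mid(x,y)\text{ is violating}\}\ge3/k$. Define $Z_2$ in the same way, with the roles of $x$ and $y$ exchanged.

If $\mu(Z_1)\ge\eta/4$ or $\mu(Z_2)\ge\eta/4$, then some pair $(X_i,Y_j)$ is violating with probability at least $(1-e^{-3})^2>2/3$.

Otherwise, let $Z$ be the union of $Z_1$, $Z_2$ and a null set outside which (2) applies. By Theorem 1, the violating pairs in $(S\setminus Z)^2$ have measure
$$p\ge\bigl(\eta/(2Cn)\bigr)^{\frac{n+3}2}.$$
Let $Q$ count the pairs $(X_i,Y_j)$ among them. Then $\mathbf EQ=k^2p$, and
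$$\operatorname{Var}Q\le k^2p+2k^3p\cdot\frac3k=7k^2p.$$
By Chebyshev's inequality, $\mathbf P(Q=0)\le7/(k^2p)$. This is at most $1/3$ if the constant in (i) is large enough.

(ii) For small $h$, choose $m\ge c_nh^{-(n-1)/2}$ disjoint caps $Q_i:=\{x\in B\mid\langle u_i,x\rangle>1-h\}$, where $\|u_i\|=1$. Split each cap into its top $T_i:=\{x\in B\mid\langle u_i,x\rangle>1-h/2\}$ and its bottom $Q_i\setminus T_i$. For a union $R$ of such parts, put
$$f_R(x):=2+\langle u_i,x\rangle\ \text{ on }R\cap Q_i,\qquad f_R(x):=\|x\|\ \text{ on }B\setminus R.$$
Then $f_R\in\mathcal F$.

We choose $R$ at random in two ways, with an independent fair coin for each cap. In the first way, $R$ contains all of $Q_i$ or none of it. Every sublevel set of $f_R$ is then the intersection of a ball with half-spaces, so $f_R$ is quasiconvex. In the second way, $R$ contains exactly one of the two parts of $Q_i$.

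In the second case $R$ contains at least $m/3$ bottoms, with probability tending to one as $h\to0$. We show that then $d(f_R)\ge c_nh$. Here $L_1=B\setminus R$. A convex set $K$ with $0\notin K$ misses at least half of $B$, so $\mu(L_1\triangle K)\ge1/4$.

Now let $0\in K$, and let $R$ contain the bottom of $Q_i$. For $x\in T_i$, the point $(1-h/2)x$ lies in this bottom. Hence either $x\in L_1\setminus K$ or $(1-h/2)x\in K\setminus L_1$. Summing over these caps,
$$\mu(L_1\,\triangle\,K)\ge(1-h/2)^n\,\frac m3\,\mu(T_1)\ge c_nh.$$
We may therefore take $h=C_n\eta$ so that $d(f_R)\ge\eta$ on this event.

If no cap contains two sample points, the observations have the same conditional law in both cases. The caps have total measure at most $nh$. So some cap contains two points with probability at most
$$N^2\,nh\,\mu(Q_1)\le C_nN^2h^{\frac{n+3}2}.$$
For small $\eta$, the acceptance probabilities in the two cases differ by at least $1/4$. Hence $N^2\ge c_nh^{-(n+3)/2}$, which proves (ii). $\square$

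## References

[1] K.J. Arrow, A.C. Enthoven, Quasi-concave programming, Econometrica 29 (1961) 779–800.

[2] M. Balko, V. Jelínek, P. Valtr, B. Walczak, On the Beer index of convexity and its variants, Discrete Comput. Geom. 57 (2017) 179–214.

[3] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[4] P. Berman, M. Murzabulatov, S. Raskhodnikova, Testing convexity of figures under the uniform distribution, Random Structures Algorithms 54 (2019) 413–443.

[5] X. Chen, A. De, S. Nadimpalli, R.A. Servedio, E. Waingarten, Lower bounds for convexity testing, arXiv:2410.17958.

[6] M. Christ, A sharpened Riesz–Sobolev inequality, arXiv:1706.02007.

[7] G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

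[8] A. Figalli, D. Jerison, Quantitative stability for sumsets in $\mathbf R^n$, J. Eur. Math. Soc. 17 (2015) 1079–1106.

[9] P. van Hintum, H. Spink, M. Tiba, Sharp stability of Brunn–Minkowski for homothetic regions, J. Eur. Math. Soc. 24 (2022) 4207–4223.

[10] V.I. Ivanov, On the functions with pseudoconvex sublevel sets and optimality conditions, J. Math. Anal. Appl. 345 (2008) 964–974.

[11] E.H. Lieb, M. Loss, Analysis, second ed., Amer. Math. Soc., Providence, 2001.

[12] M. Naszódi, F. Nazarov, D. Ryabogin, Fine approximation of convex bodies by polytopes, Amer. J. Math. 142 (2020) 809–820.

[13] L. Rademacher, S. Vempala, Testing geometric convexity, in: FSTTCS 2004, Lecture Notes in Comput. Sci., vol. 3328, Springer, pp. 469–480.

[14] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second ed., Cambridge Univ. Press, 2014.

[15] C. Schütt, Floating body, illumination body, and polytopal approximation, in: Convex Geometric Analysis, MSRI Publ., vol. 34, Cambridge Univ. Press, 1999, pp. 203–229.

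[16] C. Schütt, E. Werner, The convex floating body, Math. Scand. 66 (1990) 275–290.

[17] X. Shao, On an almost all version of the Balog–Szemerédi–Gowers theorem, Discrete Anal. (2019), Paper No. 12.

[18] X. Shao, W. Xu, A robust version of Freiman's $3k-4$ theorem and applications, Math. Proc. Cambridge Philos. Soc. 166 (2019) 567–581.

[19] T. Tao, V. Vu, Additive Combinatorics, Cambridge Univ. Press, 2006.

[20] J.W. Tukey, Mathematics and the picturing of data, in: Proc. Internat. Congress of Mathematicians (Vancouver, 1974), vol. 2, 1975, pp. 523–531.

[21] E. Werner, Illumination bodies and affine surface area, Studia Math. 110 (1994) 257–269.
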